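# On the Newton Complexity of Self-Concordant Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we show that the saddle point of a nondegenerate self-concordant convex-concave function can be approximated within accuracy $\epsilon\le 1/2$ in at most $20\mu+32+\log_2\log_2(1/\epsilon)$ Newton steps, where $\mu<\infty$ is the duality gap at the starting point. The known bound, due to Nemirovski, has an unspecified function of $\mu$ in place of the linear term. Linear growth is optimal among short-step methods, and attaining it requires a new method: the worst case of Nemirovski's method turns out to be of order exactly $\mu^{3/2}$. We also obtain global complexity bounds for finding the zero of a nondegenerate self-concordant monotone operator. We apply them to path-following schemes with self-concordant penalized operators and an arbitrary penalty rate.

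## 1 Introduction

**Global behaviour of the Newton method under self-concordance: what is known.** Let $\phi$ be a nondegenerate self-concordant (s.-c.) convex function which is bounded below. Started at $\hat x$, the damped Newton method minimizes $\phi$ within accuracy $\epsilon$ in $O(1)[\phi(\hat x)-\min\phi+\ln\ln(3+1/\epsilon)]$ steps [5]. Nemirovski [4] carried the theory over to *self-concordant convex-concave* (s.-c.c.-c.) functions $f(x,y)$. There the residual is replaced by the duality gap
$$\mu(f,z)=\sup_{y'}f(x,y')-\inf_{x'}f(x',y),\qquad z=(x,y).$$
His *Saddle Newton method* traces the path $f'(z(t))=tf'(\hat z)$ from $t=1$ to $t=0$. By the main result of [4] (Theorem 5.1), for nondegenerate $f$ and a finite initial gap it needs at most
$$\Theta(\mu(f,\hat z))+O(1)\ln\ln(3/\epsilon)\tag{1}$$
steps, where $\Theta$ is some universal function. No growth rate for $\Theta$ is given, so it remained unclear whether a saddle point is as cheap to find as a minimizer. The same paper points out a second gap in the theory. For general s.-c. monotone operators only local convergence was available, which confined the associated interior point methods to very small updates of the penalty parameter.

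For minimization, Dvurechensky and Nesterov [2] later showed that the same path can be traced in a number of steps proportional to the square root of the initial residual times the square root of a data-dependent logarithm. For non-potential problems, Tran-Dinh, Sun and Lu [8] developed a path-following scheme which linearizes the barrier and keeps the operator in the subproblems. Monteiro, Sicre and Svaiter [3] combined a self-concordant barrier with proximal extragradient steps. Recently Dai, Diao, Liu and Zhang [1] built on the local estimates of [4] to obtain a polynomial smoothing Newton method. To our knowledge, (1) has not been improved.

**Our results** are the following. All functions and operators are assumed nondegenerate, and $0<\epsilon\le1/2$.

1. A *Two-Stage Saddle Newton method* needs at most $20\mu(f,\hat z)+32+\log_2\log_2(1/\epsilon)$ steps (Theorem 4.1). This follows from a sharper bound, which is finite at every starting point once $f$ has a saddle point, and which includes a square-root estimate of the type found in [2]. Both estimates are attained, up to absolute factors, within the class of *short-step* methods, whose steps have local norm at most 1. We prove no lower bounds outside this class.

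2. For the original method one can take $\Theta(\mu)=O(1+\mu^{3/2})$, and the exponent cannot be reduced (Theorems 5.1 and 5.2). The lower bound holds for every deterministic short-step method which treats $x$ and $y$ symmetrically.

3. A bound of the form (1), with exponent $3/2$, holds for every s.-c. monotone operator, in terms of a gap which equals $\phi(\hat x)-\inf\phi$ in the potential case (Theorem 5.1).

4. Consider the path-following scheme for a variational inequality with a $\vartheta$-s.-c. barrier, and suppose that the penalized operators are s.-c. and have zeros. Then multiplying the penalty by $1+\alpha$ costs at most $6+14\min\{\alpha,\sqrt\alpha\}\sqrt\vartheta$ Newton steps, for every $\alpha>0$ (Theorem 6.1).

The new ingredient is the path. We first bring $f'_x$ to zero while $f'_y$ is kept fixed, and only then bring $f'_y$ to zero. The rule for a single step and the use of Legendre duality come from [4]. Counting short steps by Riemannian length is due to Nesterov and Todd [7]. Estimating the length of a path through function values and the Cauchy inequality goes back, in the potential case, to [6] and [2].

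**The paper is organized as follows.** Section 2 collects the properties of s.-c. operators that we need, and Section 3 bounds the cost of tracing a segment in the image of such an operator. Section 4 contains the main theorem. Section 5 treats the original method and its extension to operators, and Section 6 gives the application to path-following. The longer proofs are collected in the Appendices.

## 2 Self-concordant operators

### 2.1 Preliminaries

**Definition 2.1** *Let $Z\subset\mathbf R^N$ be a nonempty open convex set. Let $A:Z\to\mathbf R^N$ be a $\mathrm C^2$ mapping such that $S(z)=\frac12[A'(z)+A'(z)^T]$ is positive definite on $Z$, and put $\|h\|_z=\sqrt{h^TS(z)h}$. We call $A$ an s.-c. operator if*
$$|h_1^TA''(z)[h_2,h_3]|\le2\|h_1\|_z\|h_2\|_z\|h_3\|_z\qquad\forall z\in Z,\ h_1,h_2,h_3\in\mathbf R^N,\tag{2}$$
*and $S(z_i)$ is unbounded along every sequence $z_i\in Z$ converging to a boundary point of $Z$.*

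These are the strongly self-concordant monotone operators of [5, Chapter 7], with nondegeneracy included in the definition. We use the Newton decrement and the strong proximity,
$$\omega(A,z)=\|A'(z)^{-1}A(z)\|_z,\qquad \nu(A,z)=\max\{u^TA(z):\|u\|_z\le1\},$$
and the symmetric quantity
$$\sigma(z,w)=(z-w)^T[A(z)-A(w)].$$
The *length* of a piecewise $\mathrm C^1$ curve in $Z$ is $\int\|\dot z(\tau)\|_{z(\tau)}d\tau$. A method is *short-step* if its iterates belong to $Z$ and satisfy $\|z^{i+1}-z^i\|_{z^i}\le1$.

Now let $Z=X\times Y$ with open convex $X$ and $Y$. Following [4], a $\mathrm C^3$ function $f$ on $Z$, convex in $x$ and concave in $y$, is called s.-c.c.-c. if two conditions hold. First, the functions $f(\cdot,y)$ and $-f(x,\cdot)$ tend to $+\infty$ at the boundary points of $X$ and $Y$, respectively. Second,
$$|D^3f(z)[h,h,h]|\le2\,(h^TS_f(z)h)^{3/2},\qquad S_f=\mathrm{Diag}(f''_{xx},-f''_{yy}).$$
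The function is *nondegenerate* if $S_f$ is positive definite. We write $A_f=(f'_x,-f'_y)$ and $\nu(f,z)=\nu(A_f,z)$. The saddle points of $f$ are the zeros of $A_f$.

**Proposition 2.1** ([4], Propositions 2.4, 2.5, 3.1 and 5.1.(iv)) *Let $f$ be a nondegenerate s.-c.c.-c. function. Then*

(i) *$A_f$ is an s.-c. operator, with $S=S_f$.*

(ii) *If $\mu(f,z)<\infty$ for some $z$, then $f$ has a unique saddle point.*

(iii) *$A_f(Z)$ is the direct product of an open convex set in the $x$-space and an open convex set in the $y$-space.*

(iv) *If $\nu=\nu(f,z)<1$, then $\mu(f,z)\le-\nu-\ln(1-\nu)$.*

As in [4], we measure accuracy by $\nu$. By (iv), $\nu(f,z)\le\epsilon\le1/2$ implies $\mu(f,z)\le\epsilon^2$.

### 2.2 Local properties

Items (i)–(iv) of the next statement are standard (cf. [4, 5, 7]).

**Proposition 2.2** *Let $A$ be an s.-c. operator, $z,w\in Z$ and $u,h\in\mathbf R^N$.*

(i) *Along a $\mathrm C^1$ curve, $|\frac d{d\tau}\|u\|_{z(\tau)}|\le\|u\|_{z(\tau)}\|\dot z(\tau)\|_{z(\tau)}$. If $z$ and $w$ are joined by a curve of length $\ell$, then $\|w-z\|_z\le e^\ell-1$.*

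(ii) *With $r=\|w-z\|_z$ one has $\sigma(z,w)\ge r^2/(1+r)$. In particular, $r\le1+\sigma(z,w)$.*

(iii) *If $r=\|h\|_z<1$, then $z+h\in Z$ and*
$$(1-r)\|u\|_z\le\|u\|_{z+h}\le\frac{\|u\|_z}{1-r},\qquad |u^T[A(z+h)-A(z)-A'(z)h]|\le\frac{r^2}{1-r}\|u\|_z.$$

(iv) *$\omega(A,z)\le\nu(A,z)$. If $\omega=\omega(A,z)<1$, then $z^+=z-A'(z)^{-1}A(z)$ satisfies $\nu(A,z^+)\le\omega^2/(1-\omega)^2$.*

(v) *If $\|h\|_z\le1/2$, then $\sigma(z+h,w)\le3\sigma(z,w)+2$.*

### 2.3 Duality

For $A=A_f$ the following is the Legendre duality of [4, Section 3]. We include a proof which covers all s.-c. operators.

**Proposition 2.3** *Let $A$ be an s.-c. operator. Then $Z_*=A(Z)$ is open and convex, $A$ is one-to-one, and $T=A^{-1}$ is an s.-c. operator on $Z_*$. The local norm of $T$ at $\zeta=A(z)$ is*
$$|d|_\zeta=\|A'(z)^{-1}d\|_z.\tag{3}$$
*In particular, $A$ preserves the lengths of curves.*

Thus Proposition 2.2 applies to $T$. Note that the quantity $\sigma$ computed for $T$ at $A(z),A(w)$ equals $\sigma(z,w)$.

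## 3 Tracing a segment

Let $A$ be an s.-c. operator and $\zeta_0,\zeta_1\in Z_*$. Put
$$d=\zeta_1-\zeta_0,\qquad\zeta_t=\zeta_0+td,\qquad v(t)=|d|_{\zeta_t}.$$
The length of the segment $[\zeta_0,\zeta_1]$ is $\ell=\int_0^1v(t)dt$. By the definition of the local norm and Proposition 2.2.(i),
$$v^2(t)=\frac d{dt}\,d^TT(\zeta_t),\qquad |v'(t)|\le v^2(t).\tag{4}$$

The following procedure applies the step rule of [4, Section 5.3] to an arbitrary segment.

> **Tracing from $\zeta_1$ to $\zeta_0$.** The input is a point $z\in Z$ with $\nu(A-\zeta_1,z)\le1/16$. Set $t=1$ and repeat:
>
> 1. Find the smallest $t^+\in[0,t]$ with $\omega(A-\zeta_{t^+},z)\le0.2$.
> 2. Replace $z$ by $z-A'(z)^{-1}[A(z)-\zeta_{t^+}]$, and $t$ by $t^+$. If $t=0$, stop.

We count each pass as one Newton step. It requires $A(z)$, one factorization of $A'(z)$ and the solution of a scalar quadratic equation. The operator $T$ is never evaluated.

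**Proposition 3.1** (i) *The procedure is well defined, its steps have local norm at most $0.2$, and it maintains $\nu(A-\zeta_t,z)\le1/16$. It stops after at most $1+10\ell$ steps.*

(ii) *Let $\nu(A,z)\le1/16$ and $0<\epsilon\le1/2$. Then at most $\log_2\log_2(1/\epsilon)$ pure Newton steps from $z$ yield a point with $\nu(A,\cdot)\le\epsilon$.*

**Proof.** (i) The operators $A-\zeta_t$ are s.-c. and have the same local norms as $A$. By Proposition 2.2.(iv), the value $t^+=t$ is admissible in rule 1, and after the step the strong proximity is at most $(0.2/0.8)^2=1/16$.

Consider a step from $z$ with $t^+>0$, and let $\zeta=A(z)$. By (3), $\omega(A-\zeta_\tau,z)=|\zeta_\tau-\zeta|_\zeta$. This convex function of $\tau$ equals $0.2$ at $t^+$ and is at most $1/16$ at $t$. Hence $(t-t^+)|d|_\zeta\ge0.1375$. Moreover, $v(\tau)\ge0.8|d|_\zeta$ on $[t^+,t]$, by Proposition 2.2.(iii) applied to $T$. So $\int_{t^+}^tv\ge0.11$, and there are at most $10\ell$ such steps.

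(ii) The successive proximities satisfy $\nu_{k+1}\le2\nu_k^2$, whence $2\nu_k\le8^{-2^k}$. For $k=\lfloor\log_2\log_2(1/\epsilon)\rfloor$ the right hand side is at most $\epsilon^{3/2}$. ∎

Lengths will be estimated by a one-dimensional fact.

**Lemma 3.1** *Let $v\ge0$ be a $\mathrm C^1$ function on a segment $I$ with $|v'|\le v^2$, and let $c$ be an endpoint of $I$. Then*
$$\int_Iv(t)\,dt\le1+\int_I|t-c|\,v^2(t)\,dt.$$

**Proof.** We may assume that $I=[0,b]$ and $c=0$. Let $\lambda(t)=\int_0^tv$. The function $ve^\lambda$ is nondecreasing, so
$$e^{\lambda(t)}-1=\int_0^tve^\lambda\le t\,v(t)e^{\lambda(t)}.$$
Therefore $\int_0^btv^2\ge\int_0^b(1-e^{-\lambda})\lambda'\ge\lambda(b)-1$. ∎

## 4 The Two-Stage Saddle Newton method

In this section $f$ is a nondegenerate s.-c.c.-c. function with saddle point $z^*=(x^*,y^*)$, and $\hat z=(\hat x,\hat y)\in Z$ is the starting point. We write
$$A=A_f,\qquad A(\hat z)=(p,q),\qquad f^*=f(z^*),\qquad \underline f(y)=\inf_xf(x,y).$$

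### 4.1 Outline of the method

By Proposition 2.1.(iii), $Z_*$ contains the whole rectangle $\{(sp,tq):0\le s,t\le1\}$. Our task is to move from its corner $(s,t)=(1,1)$ to the corner $(0,0)$. Up to an affine term, the Legendre transformation of $f$ gives a convex-concave function $H(s,t)$ on this rectangle, and the squared length element is $H_{ss}ds^2-H_{tt}dt^2$.

The method of [4] moves along the diagonal. There the squared speed is $H_{ss}-H_{tt}$, which is not the second derivative of $H$ along the path. On a side of the rectangle the squared speed *is* this second derivative, up to sign. Lemma 3.1 then bounds the length by values of $H$, and these are controlled by the gap. We therefore go along the sides.

### 4.2 A proximity which is always finite

**Definition 4.1** *The linearized gap of $\hat z$ is*
$$\delta(f,\hat z)=\inf_{y\in Y}\Big\{f(\hat z)+f'_y(\hat z)^T(y-\hat y)+f^*-2\underline f(y)\Big\}.$$

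If $f(x,y)=\phi(x)-\frac12y^Ty$ and $\hat y=0$, this is the usual residual $\phi(\hat x)-\min\phi$.

**Proposition 4.1** *One has $0\le\delta(f,\hat z)\le\min\{2\mu(f,\hat z),\ \sigma(\hat z,z^*)\}$.*

**Proof.** By concavity, $f(\hat z)+f'_y(\hat z)^T(y-\hat y)\ge f(\hat x,y)\ge\underline f(y)$. Also $f^*\ge\underline f(y)$, so $\delta\ge0$. The choice $y=\hat y$ gives $\delta\le2\mu$, because both $f(\hat z)$ and $f^*$ are at most $\sup_yf(\hat x,y)$. The choice $y=y^*$ gives
$$\delta\le f(\hat z)+f'_y(\hat z)^T(y^*-\hat y)-f^*.\tag{5}$$
Since $f^*\ge f(x^*,\hat y)\ge f(\hat z)+f'_x(\hat z)^T(x^*-\hat x)$, the right hand side of (5) is at most $\sigma(\hat z,z^*)$. ∎

### 4.3 The method and its efficiency

> **Two-Stage Saddle Newton method.**
>
> - *Stage 1.* Starting at $\hat z$, trace from $(p,q)$ to $(0,q)$.
> - *Stage 2.* Starting at the output of Stage 1, trace from $(0,q)$ to $(0,0)$.
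>
> Then continue with pure Newton steps.

The method uses neither the values of $f$ nor any bound on the gap. Here is our main result.

**Theorem 4.1** *Let $f$ be a nondegenerate s.-c.c.-c. function with saddle point $z^*$, let $\hat z\in Z$ and $0<\epsilon\le1/2$. Put $\delta=\delta(f,\hat z)$ and $\sigma=\sigma(\hat z,z^*)$. The Two-Stage method is a well-defined short-step method, and*

(i) *The total length of the two segments is at most*
$$\min\Big\{\delta+3,\ \sqrt{6(1+\delta)\ln(4+4\sigma)}\Big\}.$$

(ii) *The method generates a point $z$ with $\nu(f,z)\le\epsilon$ after at most*
$$2+\min\Big\{10\delta+30,\ 25\sqrt{(1+\delta)\ln(4+4\sigma)}\Big\}+\log_2\log_2\frac1\epsilon$$
*Newton steps.*

(iii) *If $\mu(f,\hat z)<\infty$, in which case the existence of $z^*$ is automatic, the number of steps is at most*
$$20\,\mu(f,\hat z)+32+\log_2\log_2\frac1\epsilon.$$

Both estimates are sharp for short-step methods. This is seen already on a separable function, by the distance argument of [7].

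**Example 4.1** Let $f(x,y)=\theta(x-\ln x)-y^2/2$ on $(0,\infty)\times\mathbf R$ and $\hat z=(e^{-L},0)$, where $L\ge2$ and $1\le\theta\le e^L$. Then
$$\mu=\delta=\theta(L-1+e^{-L}),\qquad\sigma\le\theta e^L,\qquad\nu^2(f,z)=\theta(x-1)^2+y^2.$$
A short step increases $\ln x$ by at most $\theta^{-1/2}$, while $\nu\le1/2$ requires $x\ge1/2$. So every short-step method needs at least $\sqrt\theta\,(L-\ln2)$ steps to reach $\nu\le1/2$. For $\theta=1$ this number is at least $\mu$. For all admissible $\theta$ it is at least $\frac16\sqrt{(1+\delta)\ln(4+4\sigma)}$, because $1+\delta\le2\theta L$ and $\ln(4+4\sigma)\le4L$.

## 5 The one-stage method

### 5.1 Global bounds for monotone operators

Let $A$ be an s.-c. operator with a zero $z^*$. The *one-stage method* starts at $\hat z$, traces from $A(\hat z)$ to $0$, and continues with pure Newton steps. For $A=A_f$ it is exactly the Saddle Newton method of [4]. We describe its efficiency through three gaps:
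$$g(z)=\sup_{w\in Z}A(w)^T(z-w),\qquad G(z)=\sup_{w\in Z}\int_0^1A(w+s(z-w))^T(z-w)\,ds,$$
$$W(z)=\int_0^1A(z)^T[z-T(tA(z))]\,dt.$$
The first is the usual dual gap of a variational inequality. The first two make sense whether or not $A$ has a zero. If $A=\phi'$ and $\phi$ has a minimizer, then $G(z)=W(z)=\phi(z)-\min\phi$.

**Theorem 5.1** *Let $A$ be an s.-c. operator, $\hat z\in Z$ and $0<\epsilon\le1/2$. In each of the following cases the one-stage method is well defined and reaches $\nu(A,\cdot)\le\epsilon$ within $1+10\ell+\log_2\log_2(1/\epsilon)$ steps, where $\ell$ is the length of the segment $[0,A(\hat z)]$.*

(i) *If $A$ has a zero $z^*$, and $\varrho$ is the length of any curve joining $\hat z$ and $z^*$, then*
$$\ell\le\min\Big\{\sqrt{\sigma(\hat z,z^*)},\ \ 1+W(\hat z),\ \ 1+(\varrho+2)\sqrt{g(\hat z)}\Big\}.$$

(ii) *If $G=G(\hat z)<\infty$, then $A$ has a zero and $\ell\le1+(G+3)\sqrt G$.*

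(iii) *If $A=A_f$ for a nondegenerate s.-c.c.-c. function $f$ with $\mu=\mu(f,\hat z)<\infty$, then $\ell\le1+(2\mu+5)\sqrt\mu$.*

By (iii), the Saddle Newton method needs at most
$$20\mu^{3/2}+50\mu^{1/2}+11+\log_2\log_2(1/\epsilon)$$
steps. We leave open whether some method is linear in $G$ on all s.-c. operators.

### 5.2 Lower bounds

Call a deterministic method *symmetric* if replacing $f(x,y)$ by $-f(y,x)$, and $(\hat x,\hat y)$ by $(\hat y,\hat x)$, merely swaps the two components of every iterate. The Saddle Newton method is symmetric and short-step. So is the damped Newton iteration with stepsize $1/(1+\omega)$.

**Theorem 5.2** *Let $L\ge3$, and let*
$$f(x,y)=2L\,\frac{y-x}{x+y}+2\ln\frac yx+(L+2)(x-y),\qquad x,y>0,\qquad\hat z=(e^{-L},e^{-L}).$$
*Then $f$ is a nondegenerate s.-c.c.-c. function and $\mu(f,\hat z)\le8L$. Every symmetric short-step method started at $\hat z$ needs at least $L^{3/2}$ steps to reach a point with $\nu(f,\cdot)\le1$.*

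Thus the exponent in Theorem 5.1.(iii) is exact, and a deterministic short-step method can be linear in $\mu$ only if it treats $x$ and $y$ differently. On individual problems the two methods can be exponentially far apart.

**Proposition 5.1** *Let $b\ge4$, let $f(x,y)=x-\ln x-y^2/2+b(x-1)y$ on $(0,\infty)\times\mathbf R$, and let $\hat z=(b^{-2},0)$. To reach $\nu(f,\cdot)\le1/2$, the Two-Stage method needs at most $20\ln b+32$ steps, and the Saddle Newton method needs at least $b/2$ steps.*

## 6 Application: path-following with an arbitrary penalty rate

Let $M$ be a $\mathrm C^2$ monotone operator on $Z$, and let $F$ be a $\vartheta$-s.-c. barrier for $\operatorname{cl}Z$, $\vartheta\ge1$. We use two properties of such a barrier ([5, Section 2.3]):
$$(h^TF'(z))^2\le\vartheta\,h^TF''(z)h,\qquad(w-z)^TF'(z)\le\vartheta\qquad\forall z,w\in Z,\ h\in\mathbf R^N.\tag{6}$$
We assume that

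**(A)** For every $t>0$, $A_t=tM+F'$ is an s.-c. operator and has a zero.

Up to scaling, this is the situation of [5, Chapter 7], where $Z$ is bounded and $M$ is compatible with $F$. By Proposition 6.2 and Lemma 6.1 of [4], it also covers the saddle point problems of [4, Theorem 6.1]. In the notation of that theorem, $M=\gamma A_f$ and our barrier parameter is $2\gamma\vartheta$.

**Theorem 6.1** *Assume* **(A)**, *and let $t>0$ and $z\in Z$ satisfy $\nu(A_t,z)\le0.1$. Then*

(i) *$\sup_{w\in Z}M(w)^T(z-w)\le2\vartheta/t$.*

(ii) *For every $\alpha>0$, the one-stage method applied to $A_{(1+\alpha)t}$ and started at $z$ reaches $\nu(A_{(1+\alpha)t},\cdot)\le0.1$ within*
$$6+14\min\{\alpha,\sqrt\alpha\}\sqrt\vartheta$$
*Newton steps.*

For instance, the rate $\alpha=\vartheta^{-1/2}$, which the introduction of [4] singles out as beyond the local theory, costs at most 20 steps per update. For every fixed $\alpha\in[\vartheta^{-1/2},1]$, increasing the penalty by a factor of at least $R\ge1$ takes at most $1+\alpha^{-1}\log_2R$ updates. The total is then at most $20\sqrt\vartheta\,(1+\log_2R)$ Newton steps, which is the order of the classical short-step bound.

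## 7 Appendices: Proofs

### 7.1 Proof of Proposition 2.2

(i): The derivative of $\|u\|^2_{z(\tau)}$ is $u^TA''(z(\tau))[u,\dot z(\tau)]$, so the first claim follows from (2). Let $s(\tau)$ be the length travelled from $z$. The first claim gives $\|\dot z(\tau)\|_z\le e^{s(\tau)}\dot s(\tau)$, and integration yields the second.

(ii), (iii): Let $h\ne0$ and $r=\|h\|_z$. By (i), the function $\tau\mapsto1/\|h\|_{z+\tau h}$ is 1-Lipschitz. Hence, for $\tau\ge0$ with $z+\tau h\in Z$,
$$\frac r{1+\tau r}\le\|h\|_{z+\tau h}\le\frac r{1-\tau r},$$
where the upper bound requires $\tau r<1$. Since $\sigma(z,z+h)=\int_0^1\|h\|_{z+\tau h}^2d\tau$, the lower bound gives (ii). The upper bound and (i) give
$$(1-\tau r)\|u\|_z\le\|u\|_{z+\tau h}\le(1-\tau r)^{-1}\|u\|_z.\tag{7}$$
Note that (7) uses only (2), and not the boundary condition in Definition 2.1.

If $r<1$, then by (7) $S$ is bounded on the part of $[z,z+h]$ lying in $Z$. The boundary condition now forces $z+h\in Z$. Finally, by (2) and (7) the Taylor remainder in (iii) is at most
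$$\int_0^1(1-\tau)\frac{2r^2\|u\|_z}{(1-\tau r)^3}\,d\tau=\frac{r^2}{1-r}\|u\|_z.$$

(iv): For $e=A'(z)^{-1}A(z)$ we have $\|e\|_z^2=e^TA(z)\le\|e\|_z\,\nu(A,z)$. If $\omega<1$, then by (iii)
$$|u^TA(z-e)|\le\frac{\omega^2}{1-\omega}\|u\|_z\le\frac{\omega^2}{(1-\omega)^2}\|u\|_{z-e}.$$

(v): By (iii), $A(z\pm h)=A(z)\pm A'(z)h+R_\pm$, where $|u^TR_\pm|\le\frac12\|u\|_z$ for all $u$. Therefore
$$\begin{aligned}\sigma(z+h,w)+\sigma(z-h,w)&=2\sigma(z,w)+2\|h\|_z^2+(z-w)^T(R_++R_-)+h^T(R_+-R_-)\\&\le2\sigma(z,w)+\|z-w\|_z+1.\end{aligned}$$
By (ii) the last expression is at most $3\sigma(z,w)+2$, and $\sigma(z-h,w)\ge0$. ∎

### 7.2 Proof of Proposition 2.3

By Proposition 2.2.(ii), $A$ is one-to-one, and $A'(z)$ is nonsingular because $S(z)$ is positive definite. So $Z_*$ is open and $T$ is $\mathrm C^2$. We need a continuation principle.

**Lemma 7.1** *Let $w\in Z$ and $d\in\mathbf R^N$. Let $\Gamma$ be the set of $z\in Z$ such that $A(z)=A(w)+\tau d$ for some $\tau\in[0,1)$. Suppose that $\|z-w\|_w$ and $\|z-w\|_z$ are bounded on $\Gamma$ by some $R<\infty$. Then $A(w)+\tau d\in Z_*$ for all $\tau\in[0,1]$.*

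By Proposition 2.2.(ii), the hypothesis holds whenever $\sigma(\cdot,w)$ is bounded on $\Gamma$.

**Proof.** Let $\bar\tau>0$ be the supremum of those $\tau\le1$ for which $A(w)+[0,\tau]d\subset Z_*$. Take $\tau_i<\bar\tau$ tending to $\bar\tau$, and let $z_i=T(A(w)+\tau_id)$. This sequence is bounded, so we may assume that $z_i\to z$. By Proposition 2.2.(iii), $z_i+(z_i-w)/(R+1)\in Z$. Hence $z'=z+(z-w)/(R+1)\in\operatorname{cl}Z$, and
$$z=\frac{w+(R+1)z'}{R+2}\in Z.$$
Thus $A(w)+\bar\tau d\in Z_*$. As $Z_*$ is open, $\bar\tau=1$. ∎

$1^0$. *Convexity.* Let $w,w'\in Z$ and $d=A(w')-A(w)$. If $A(z)=A(w)+\tau d$ with $0\le\tau<1$, then $0\le\sigma(w',z)=(1-\tau)d^T(w'-z)$. Consequently
$$\sigma(z,w)=\tau d^T(z-w)\le\tau d^T(w'-w)\le\sigma(w',w),$$
and Lemma 7.1 shows that $[A(w),A(w')]\subset Z_*$.

$2^0$. *The differential inequality.* Let $\zeta=A(z)$ and $B=T'(\zeta)=A'(z)^{-1}$. Then $d^TBd=\|Bd\|_z^2=\|B^Td\|_z^2$. This proves (3) and the positive definiteness of the symmetric part of $B$. Further,
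$$d_1^TT''(\zeta)[d_2,d_3]=-(B^Td_1)^TA''(z)[Bd_2,Bd_3],$$
so $T$ satisfies (2).

$3^0$. *The boundary condition.* Let $\zeta=A(w)$ and $r=|d|_\zeta<1$. If $A(z)=\zeta+\tau d$ with $0\le\tau<1$, then $1^0$ and (7), applied to $T$, give
$$\sigma(z,w)=\tau\int_0^\tau|d|^2_{\zeta+sd}\,ds\le\frac{r^2}{(1-r)^2}.$$
By Lemma 7.1, $\zeta+d\in Z_*$. Now let $\zeta_i\in Z_*$ converge to $\bar\zeta$, with the symmetric parts of $T'(\zeta_i)$ bounded. Then $|\bar\zeta-\zeta_i|_{\zeta_i}<1$ for large $i$, so $\bar\zeta\in Z_*$ is not a boundary point. ∎

### 7.3 Proof of Theorem 4.1

Both segments lie in $Z_*$ by Proposition 2.1.(iii). By Proposition 3.1, the output of Stage 1 is a valid input for Stage 2, all steps are short, and (ii) follows from (i). Item (iii) follows from (ii) and Propositions 4.1 and 2.1.(ii). It remains to prove (i).

$1^0$. *Reduction to two variables.* The set $\Omega=\{(s,t):(sp,tq)\in Z_*\}$ is a product of two open intervals and contains $[0,1]^2$. For $(s,t)\in\Omega$ let $z(s,t)=(x,y)=T(sp,tq)$, so that $f'_x(x,y)=sp$ and $f'_y(x,y)=-tq$. Put
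$$H(s,t)=f(\hat z)-f(x,y)+s\,p^T(x-\hat x)-t\,q^T(y-\hat y).$$
When $H$ is differentiated, the terms containing derivatives of $x$ and $y$ cancel. We get
$$H_s=p^T(x-\hat x),\qquad H_t=-q^T(y-\hat y).\tag{8}$$
Differentiating once more, with all norms taken at $(sp,tq)$, we obtain
$$H_{ss}=|(p,0)|^2,\qquad H_{tt}=-|(0,q)|^2,$$
$$|(p,q)|^2=(\partial_s+\partial_t)(H_s-H_t)=|(p,0)|^2+|(0,q)|^2.\tag{9}$$
The speeds $v_1,v_2$ on the two segments are therefore given by
$$v_1^2(s)=H_{ss}(s,1),\qquad v_2^2(t)=-H_{tt}(0,t).$$
We have to estimate $\ell=\int_0^1v_1+\int_0^1v_2$.

$2^0$. *The basic identity.* Since $H(1,1)=H_s(1,1)=0$, integration by parts gives
$$\int_0^1s\,v_1^2(s)\,ds=H(0,1),\qquad\int_0^1\min\{t,1-t\}\,v_2^2(t)\,dt=2H(0,\tfrac12)-H(0,0)-H(0,1).$$
We have $H(0,0)=f(\hat z)-f^*$. The point $z(0,\frac12)$ is the saddle point of $f(x,y)+\frac12q^T(y-\hat y)$, so
$$H(0,\tfrac12)=f(\hat z)-\max_{y\in Y}\big[\underline f(y)+\tfrac12q^T(y-\hat y)\big].$$
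As $q=-f'_y(\hat z)$, this means that $2H(0,\frac12)-H(0,0)=\delta$. Hence
$$\int_0^1s\,v_1^2(s)\,ds+\int_0^{1/2}t\,v_2^2(t)\,dt+\int_{1/2}^1(1-t)\,v_2^2(t)\,dt=\delta.\tag{10}$$
By (4), Lemma 3.1 applies to each of the three integrals. Therefore $\ell\le\delta+3$.

$3^0$. *An identity for rectangles.* For $[s_0,s_1]\times[t_0,t_1]\subset\Omega$ we have
$$\begin{aligned}\sigma\big(z(s_1,t_1),z(s_0,t_0)\big)={}&\int_{s_0}^{s_1}\big[(s-s_0)H_{ss}(s,t_1)+(s_1-s)H_{ss}(s,t_0)\big]ds\\&-\int_{t_0}^{t_1}\big[(t-t_0)H_{tt}(s_1,t)+(t_1-t)H_{tt}(s_0,t)\big]dt.\end{aligned}\tag{11}$$
Indeed, integrate the right hand side by parts. The values of $H$ at the four corners cancel, and what remains is
$$(s_1-s_0)[H_s(s_1,t_1)-H_s(s_0,t_0)]-(t_1-t_0)[H_t(s_1,t_1)-H_t(s_0,t_0)].$$
By (8) this is the left hand side. Each of the four terms in (11) contributes a nonnegative amount.

$4^0$. *The unweighted integrals.* Let $\rho=\frac1{2(1+\sigma)}$. By Proposition 2.2.(ii) for $T$, the norm $|(p,q)|$ is at most $1+\sigma$ both at the origin and at the point $(p,q)$. By (9),
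$$|(\rho p,0)|_{(0,0)}\le\tfrac12,\qquad|(0,\rho q)|_{(p,q)}\le\tfrac12.$$
Items (iii) and (v) of Proposition 2.2, applied to $T$, show that $(-\rho,0)$ and $(1,1+\rho)$ belong to $\Omega$ and that
$$\sigma\big(z(1,1),z(-\rho,0)\big)\le3\sigma+2,\qquad\sigma\big(z(1,1+\rho),z(0,0)\big)\le3\sigma+2.$$
Use (11) on $[-\rho,1]\times[0,1]$, keeping only its first term, and on $[0,1]\times[0,1+\rho]$, keeping only its last term. This gives $\rho\int_0^1v_i^2\le3\sigma+2$ for $i=1,2$. Consequently
$$\int_0^1v_1^2+\int_0^1v_2^2\le12(1+\sigma)^2\equiv\kappa^{-1}.$$

$5^0$. Add $\kappa$ to each of the three weights $s$, $t$, $1-t$ in (10). By $4^0$, the left hand side becomes at most $\delta+1$. The integral of the reciprocal of each new weight is at most $\ln(1+\kappa^{-1})\le2\ln(4+4\sigma)$. The Cauchy inequality now gives
$$\ell^2\le6(1+\delta)\ln(4+4\sigma).\qquad∎$$

### 7.4 Proof of Theorem 5.1

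Once $A$ is known to have a zero, the step count follows from Propositions 2.3 and 3.1.

(i): Let $a=A(\hat z)$, $v(t)=|a|_{ta}$ and $\chi(t)=a^T[\hat z-T(ta)]$. By (4), $\chi(t)=\int_t^1v^2$. Thus
$$\int_0^1v^2=\sigma(\hat z,z^*),\qquad\int_0^1tv^2=\int_0^1\chi=W(\hat z).$$
The first bound follows from the Cauchy inequality, and the second from Lemma 3.1.

For the third bound, Propositions 2.3 and 2.2.(i) give $v(0)\le e^\varrho$. Put $t_0=\frac12e^{-\varrho}$. By Proposition 2.2.(iii), $v\le2v(0)$ on $[0,t_0]$, so $\int_0^{t_0}v\le1$. Taking $w=T(ta)$ in the definition of $g=g(\hat z)$, we get $t\chi(t)\le g$. With $\lambda=\ln(1/t_0)=\varrho+\ln2$ it follows that
$$\int_{t_0}^1tv^2=t_0\chi(t_0)+\int_{t_0}^1\chi\le g(1+\lambda).$$
By the Cauchy inequality, $\int_{t_0}^1v\le\sqrt{g\lambda(1+\lambda)}\le(\varrho+2)\sqrt g$.

(ii): For $w\in Z$ and $u=\hat z-w$, integration by parts gives
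$$A(w)^Tu+\int_0^1(1-s)\|u\|^2_{w+su}\,ds=\int_0^1A(w+su)^Tu\,ds\le G.\tag{12}$$
In particular, $g(\hat z)\le G$.

Suppose that $A(w)=ta$ with $0\le t<1$. Then $(1-t)a^Tu=\sigma(\hat z,w)\ge0$, so $A(w)^Tu\ge0$. By (12) and Lemma 3.1, the segment $[w,\hat z]$ has length at most $G+1$. By Proposition 2.2.(i), both $\|u\|_w$ and $\|u\|_{\hat z}$ are at most $e^{G+1}$. Lemma 7.1, applied at $\hat z$ with $d=-a$, shows that $A$ has a zero. The case $t=0$ shows that (i) can be used with $\varrho\le G+1$.

(iii): A saddle point exists by Proposition 2.1.(ii). For $w=(x,y)$, convexity and concavity give
$$A_f(w)^T(\hat z-w)\le f(\hat x,y)-f(x,\hat y)\le\mu,$$
so $g(\hat z)\le\mu$. The image under $T$ of the two segments from Theorem 4.1 joins $\hat z$ and $z^*$ and has length at most $2\mu+3$. It remains to apply (i). ∎

### 7.5 Proof of Theorem 5.2

$1^0$. Put $c=L+2$ and $\psi(x,y)=y/(x+y)$. Up to an affine term, $f=4L\psi+2\ln(y/x)$. Write a direction at $(x,y)$ as $h=(x\xi,y\eta)$. Since $\psi''_{xx}=2y/(x+y)^3$ and $\psi''_{yy}=-2x/(x+y)^3$, we have $h^TS_fh=P+Q$, where
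$$P=4L\,\frac{2xy\,(x\xi^2+y\eta^2)}{(x+y)^3},\qquad Q=2(\xi^2+\eta^2).$$
So $f$ is convex-concave and $S_f$ is positive definite. Next,
$$D^3\psi[h,h,h]=\frac{6xy\,(\eta-\xi)(x\xi+y\eta)^2}{(x+y)^4}.$$
Using $(x\xi+y\eta)^2\le(x+y)(x\xi^2+y\eta^2)$ and $|\eta-\xi|\le\sqrt Q$, we obtain
$$|D^3f[h,h,h]|\le3P\sqrt Q+4|\eta^3-\xi^3|\le3P\sqrt Q+2Q^{3/2}\le2(P+Q)^{3/2}.$$
The term $2\ln(y/x)$ provides the required boundary behaviour. Thus $f$ is a nondegenerate s.-c.c.-c. function.

$2^0$. We have $f(y,x)=-f(x,y)$, so $\mu(f,\hat z)=2\sup_yf(e^{-L},y)$. Since $ce^{-L}\le2$ and $2\ln y-cy\le-2$,
$$f(e^{-L},y)\le2L+2L+ce^{-L}+(2\ln y-cy)\le4L.$$
Hence $\mu(f,\hat z)\le8L$.

$3^0$. Exchanging the roles of $x$ and $y$ changes neither $f$ nor $\hat z$. All iterates of a symmetric method therefore lie on the diagonal $x=y$. On the diagonal,
$$A_f=c\,(1-1/x)\,(1,1),\qquad S_f=cx^{-2}I,\qquad\nu(f,\cdot)=\sqrt{2c}\,|x-1|.$$
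A short step along the diagonal increases $\ln x$ by at most $(2c)^{-1/2}$, while $\nu\le1$ requires $x\ge1/2$. For $L\ge3$, the number of steps is thus at least $\sqrt{2c}\,(L-\ln2)\ge L^{3/2}$. ∎

### 7.6 Proof of Proposition 5.1

The function differs from $-\ln x$ by a quadratic one and has $S_f=\mathrm{Diag}(x^{-2},1)$, so it is nondegenerate s.-c.c.-c. Its saddle point is $z^*=(1,0)$. By (5), $\delta(f,\hat z)\le b^{-2}+2\ln b-1\le2\ln b$, and the first claim follows from Theorem 4.1.

For $u=(1,b)$ we have
$$u^TA_f(x,y)=2by+(1-x)(b^2-1/x),$$
which vanishes at $\hat z$. Every iterate $z$ of the Saddle Newton method satisfies $\nu(A_f-tA_f(\hat z),z)\le1/16$ for some $t$. Hence at every iterate
$$|2by+(1-x)(b^2-1/x)|\le\tfrac1{16}\|u\|_z\le\tfrac1{16}(b+1/x).\tag{13}$$

Let $\nu(f,z)\le1/2$ and $r=\|z-z^*\|_z$. Proposition 2.2.(ii) gives $r^2/(1+r)\le r/2$. So $r\le1$, and therefore $x\ge1/2$.

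A step multiplies $x$ by at most $1.2$, so the first iterate with $x\ge1/2$ has $x\le0.6$. At this iterate (13) yields
$$2b|y|\ge0.4(b^2-2)-\tfrac1{16}(b+2)\ge0.2b^2,$$
that is, $|y|\ge0.1b$. Since $\hat y=0$ and a step changes $y$ by at most $0.2$, at least $b/2$ steps have been made. ∎

### 7.7 Proof of Theorem 6.1

$1^0$. For $w\in Z$ let $h=w-z$, and let $r$ be the local norm of $h$ at $z$ for the operator $A_t$. Put
$$m=h^T[M(w)-M(z)]\ge0,\qquad k=h^T[F'(w)-F'(z)]\ge0,\qquad\beta=h^TF'(z).$$
By assumption $|h^TA_t(z)|\le0.1r$, and by (6) $\beta\le\vartheta$. Moreover, $\beta\le\sqrt{\vartheta k}$. Indeed, if $\beta>0$, then $h^TF'\ge\beta$ on $[z,w]$, and by (6) $h^TF''h\ge\beta^2/\vartheta$ there.

We need two bounds on $r$:
$$r\le1+tm+k,\qquad r\le tm+4\vartheta-\beta.\tag{14}$$
The first is Proposition 2.2.(ii). The same statement, applied to $z$ and $z+h/2$, gives $r-2\le h^T[A_t(z+h/2)-A_t(z)]$. By the monotonicity of $M$ and by (6), the right hand side is at most $tm+2\vartheta-\beta$. Since $\vartheta\ge1$, the second bound follows.

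$2^0$. By the second bound in (14),
$$tM(w)^T(z-w)=-tm+\beta-h^TA_t(z)\le-0.9\,tm+0.9\beta+0.4\vartheta\le1.3\vartheta,$$
which proves (i).

$3^0$. Now let $w$ be the zero of $A_{(1+\alpha)t}=(1+\alpha)A_t-\alpha F'$, and let $\sigma=\sigma(z,w)$ be computed for this operator. Then
$$\sigma=(1+\alpha)tm+k=-h^TA_{(1+\alpha)t}(z)\le\alpha\beta+0.1(1+\alpha)r.$$

If $\alpha\le1$, we use $\beta\le\sqrt{\vartheta\sigma}$ and $r\le1+\sigma$. This gives $0.8\sigma\le\alpha\sqrt{\vartheta\sigma}+0.2$, whence $\sqrt\sigma\le\frac54\alpha\sqrt\vartheta+\frac12$.

If $\alpha\ge1$, the second bound in (14) gives
$$\sigma\le0.1\sigma+(0.9\alpha-0.1)\beta+0.4(1+\alpha)\vartheta\le0.1\sigma+1.6\,\alpha\vartheta,$$
whence $\sqrt\sigma\le\frac43\sqrt{\alpha\vartheta}$.

By Proposition 3.1.(i) and Theorem 5.1.(i), tracing stops at a point with strong proximity at most $1/16$ after no more than
$$1+10\sqrt\sigma\le6+14\min\{\alpha,\sqrt\alpha\}\sqrt\vartheta$$
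steps. This proves (ii). ∎
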